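# What Pairwise Chance Constraints Guarantee for Large Teams in Distributed Covariance Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed covariance steering certifies collision avoidance one pair of agents at a time, at a risk level $\epsilon$. In a team of $N$ agents, the union bound limits an agent's expected number of collisions only by $(N-1)\epsilon$. This paper shows that the constraints used in practice imply much more. We consider, at one time step, independent Gaussian agents of equal size and arbitrary covariances, with every pair certified at a level $\epsilon\le0.02$. Under full-covariance constraints, the worst-case expected number of collisions of an agent in 3D has exact order $\epsilon\min\{N,\sqrt N\log(1/\epsilon)\}$. In 2D it has order $\log N$ for fixed $\epsilon$. The team average is nevertheless $O(\epsilon\log^2(1/\epsilon))$ for every $N$ in both cases. This bound is proved with a Kakeya-type estimate and fails in every dimension above three. Under partial-covariance constraints with equally split risk, an agent's probability of hitting anyone is at most $(1/2+o(1))\epsilon$ as $\epsilon\to0$, uniformly in $N$, and the constant $1/2$ is sharp. We also give an exact criterion for a covariance-dependent padding to make the full-covariance guarantee independent of $N$.

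## I. Introduction

Distributed optimization now makes it possible to steer the state distributions of very large teams. The distributed covariance steering (DCS) methods of Saravanos, Balci, Abdul, Bakolas and Theodorou [1] require each neighboring pair of agents to collide with probability at most $\epsilon$. Their Full-Covariance-Consensus (FCC) method enforces this with a half-space. Their Partial-Covariance-Consensus (PCC) method enforces it by separating confidence balls.

An operator, however, needs to know whether an agent will hit *anyone*, and how many collisions the team will suffer. The simulations in [1] use $\epsilon=0.003$ and show teams as large as $N=1024$. At these values the union bound $(N-1)\epsilon$ exceeds three.

The union bound ignores the fact that the agents threatening a given agent must also avoid one another. This article asks how much safety that fact provides. The answer separates the two methods. PCC protects every agent at every team size. FCC protects the average agent, but can expose an individual to an almost certain collision when the covariances are large and elongated.

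### A. Related Work

**Pairwise and Joint Chance Constraints.** Half-space constraints for Gaussian agents appear in [2], and non-overlapping confidence regions in [3]. The guarantees in [1], [2], and those for uncertainty-aware Voronoi cells in [4], concern one pair at a time. Joint guarantees are usually obtained through Boole's inequality [5], including in recent multi-robot work [6], [7]. Second-order probability inequalities improve the estimate for a given plan [8]. To our knowledge, no bound sublinear in $N$ was known for an agent's risk over all teams satisfying the FCC or PCC constraints.

**Overlap of Thin Convex Sets.** Disjoint thin tubes can overlap heavily once they are extended, a phenomenon exploited by Fefferman [9]. Such overlaps are controlled by Córdoba's $L^2$ argument [10] and Wolff's hairbrush argument [11]. Lemma 5 below follows their technique, for which we claim no novelty. Its hypothesis is the convex Wolff axiom, under which Wang and Zahl [12] prove nearly optimal volume bounds. The estimates in [11], [12] lose a small power of the tube eccentricity. We need a constant independent of the eccentricity, so we prove a version with a weaker exponent and no such loss.

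### B. Contributions

All results concern one time step, independent Gaussian agents of equal size, constraints on every pair, and $\epsilon\le0.02$.

1. We determine the **worst individual risk under FCC**. In 3D the order is exact in both $N$ and $\epsilon$. In 2D it is exact in $N$ for fixed $\epsilon$ (Theorem 1).
2. We show that **PCC gives an individual guarantee independent of $N$**, with a sharp leading constant as $\epsilon\to0$ (Theorem 2).
3. Among nondecreasing paddings of at most linear growth, we characterize those that give **FCC an individual guarantee independent of $N$** (Theorem 3).
4. We prove that **the expected total number of collisions under FCC is $O(N\epsilon\log^2(1/\epsilon))$** in 2D and 3D (Theorem 4). In higher dimensions it can grow superlinearly (Proposition 1).

**Paper Organization.** Section II states the problem. Sections III, IV and V treat individual risk under the FCC, PCC and padded constraints. Section VI bounds the collisions of the whole team. Section VII gives a numerical example, and Section VIII concludes.

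**Notation.** We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. The Euclidean norm is $\|\cdot\|$, the closed unit ball is $\mathbb B$, and $|A|$ is the volume of $A$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The standard Gaussian density and CDF are $\varphi$ and $\Phi$. A *dyadic* number is an element of $\{1,2,4,\dots\}$.

## II. Problem Statement

### A. Agents and Safety Constraints

Fix a time step and consider $N\ge2$ agents in $\mathbb R^q$, where $q\in\{2,3\}$ unless stated otherwise.

**Assumption 1** *(Gaussian Agents of Equal Size):* The positions $p_i\sim\mathcal N(\mu_i,\Sigma_i)$, $\Sigma_i\succeq0$, are independent. All pairs have the same safety distance, which we normalize to $2$. Thus $i$ and $j$ collide when $\|p_i-p_j\|<2$.

Let $0<\epsilon\le0.02$ and $\kappa=\Phi^{-1}(1-\epsilon)$. Standard Gaussian tail bounds give
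$$\kappa>2,\qquad \varphi(\kappa)\asymp\kappa\epsilon,\qquad \kappa^2\asymp\log(1/\epsilon).$$

**Definition 1** *(FCC and PCC Teams):* A team is *FCC-feasible* if every pair $i\ne j$ admits a unit vector $a$ with
$$a^\top(\mu_i-\mu_j)-\kappa\sqrt{a^\top(\Sigma_i+\Sigma_j)a}\ \ge\ 2. \tag{1}$$
It is *PCC-feasible* if there are radii $r_i\ge b\sqrt{\lambda_1(\Sigma_i)}$ with
$$\|\mu_i-\mu_j\|\ge2+r_i+r_j\qquad\text{for all } i\ne j, \tag{2}$$
where $b^2$ is the $(1-\epsilon/2)$-quantile of the $\chi^2_q$ distribution.

Constraint (1) is that of [1, Proposition 1], with an arbitrary linearization point. Constraint (2) is that of [1, Proposition 3], with the risk split equally. In [1] they are imposed on neighboring pairs. Here all pairs must satisfy them, either by enforcement or because the agents are far apart.

### B. Problem Formulation

Let $\pi_{ij}$ be the probability that $i$ and $j$ collide, and let $P_i$ be the probability that $i$ collides with at least one agent. Define
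$$M_i=\sum_{j\ne i}\pi_{ij},\qquad \bar M=\frac1N\sum_iM_i.$$
Then $P_i\le M_i$, and $N\bar M/2$ is the expected number of colliding pairs. Upper bounds over a horizon follow by adding over its time steps.

**Problem 1** *(From Pairwise to Team-Wide Safety):* Determine how large $P_i$, $M_i$ and $\bar M$ can be for FCC-feasible and PCC-feasible teams.

**Remark 1** *(Exact Chance Constraints):* The conditions $\pi_{ij}\le\epsilon$ alone do not improve the union bound on $M_i$. Give all agents the same isotropic distribution, with the variance chosen so that $\pi_{ij}=\epsilon$. Then $M_i=(N-1)\epsilon$ for every $i$. The improvements below therefore come from the conservatism of (1) and (2).

## III. Individual Risk under Full-Covariance Constraints

Section III-A turns (1) into a packing condition. Section III-B constructs the worst-case teams, and Section III-C combines the two.

### A. Problem Transformation

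Throughout this subsection the team is FCC-feasible. Define
$$S_i=I+\tfrac{\kappa^2}{2}\Sigma_i,\qquad \mathcal E_i=\mu_i+S_i^{1/2}\mathbb B,\qquad \Delta_{ij}=\|(S_i+S_j)^{-1/2}(\mu_i-\mu_j)\|.$$
We call $\mathcal E_i$ the *core* of agent $i$.

**Lemma 1** *(Disjoint Cores):* The cores have pairwise disjoint interiors.

*Proof:* For the vector $a$ in (1),
$$\sqrt{a^\top S_ia}+\sqrt{a^\top S_ja}\le2+\tfrac{\kappa}{\sqrt2}\Big(\sqrt{a^\top\Sigma_ia}+\sqrt{a^\top\Sigma_ja}\Big)\le a^\top(\mu_i-\mu_j).$$
Hence a hyperplane normal to $a$ separates the two cores. ∎

**Lemma 2** *(Pairwise Risk):* For $i\ne j$,
$$\pi_{ij}\lesssim\epsilon\kappa\,e^{-\Delta_{ij}^2/16}\det(I+\Sigma_i+\Sigma_j)^{-1/2}. \tag{3}$$

*Proof:* Put $\mu=\mu_i-\mu_j$ and choose coordinates in which $\Sigma=\Sigma_i+\Sigma_j=\operatorname{diag}(\sigma_l^2)$. Then $\pi_{ij}$ is the standard Gaussian measure of the convex set
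$$A=\{z:\|\mu+\Sigma^{1/2}z\|<2\},$$
which we may assume nonempty. Let $D=\inf_{z\in A}\|z\|$. For $z\in A$, (1) gives
$$2>a^\top(\mu+\Sigma^{1/2}z)\ge2+(\kappa-\|z\|)\|\Sigma^{1/2}a\|,$$
so $D\ge\kappa$.

For such $z$ we also have $\mu=y-\Sigma^{1/2}z$ with $\|y\|<2$. Since $S_i+S_j=2I+\kappa^2\Sigma/2$, it follows that $\Delta_{ij}\le\sqrt2+\sqrt2D/\kappa\le2\sqrt2D/\kappa$. Therefore
$$D^2-\kappa^2\ge D^2/\kappa^2-1\ge\Delta_{ij}^2/8-1. \tag{4}$$

Write $z=(z',z'')$, where $z'$ collects the coordinates with $\sigma_l>1$. On $A$, the vector $z'$ lies in a box with sides $4/\sigma_l$. For fixed $z'$, the slice of $A$ is convex and satisfies $\|z''\|^2\ge D^2-\|z'\|^2$. By the half-space tail bound, its Gaussian measure is at most $e^{-(D^2-\|z'\|^2)/2}$. This bound also holds trivially if $\|z'\|\ge D$ or if $z''$ has no coordinates. Integrating over $z'$ yields
$$\pi_{ij}\lesssim e^{-D^2/2}\prod_{\sigma_l>1}\sigma_l^{-1}\lesssim e^{-D^2/2}\det(I+\Sigma)^{-1/2}.$$
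Now apply (4) and $e^{-\kappa^2/2}\asymp\kappa\epsilon$. ∎

For dyadic $R$, let $\mathcal V_R$ be the set of agents whose core has its largest semi-axis in $[R,2R)$.

**Lemma 3** *(Risk from One Scale):* For every agent $i$ and every dyadic $R$,
$$\sum_{j\in\mathcal V_R\setminus\{i\}}\pi_{ij}\lesssim\frac{\epsilon\kappa^2}{R}\min\{N,(R+\kappa)^{q-1}\}. \tag{5}$$

*Proof:* Now let $\sigma_l^2=\lambda_l(\Sigma_i)$ and $V=\prod_{l=1}^q(R+\kappa\sigma_l)$. For $j\in\mathcal V_R$, put $X=I+\Sigma_i+\Sigma_j$. Since $X\succeq S_j/\kappa^2$ and $X\succeq I+\Sigma_i$,
$$\sqrt{\lambda_1(X)}\ge\frac{R+\kappa\sigma_1}{2\kappa},\qquad \sqrt{\lambda_l(X)}\ge\max\{1,\sigma_l\}\ge\frac{R+\kappa\sigma_l}{R+\kappa}.$$
Consequently,
$$\det(X)^{1/2}\gtrsim\max\Big\{\frac R\kappa,\ \frac{V}{\kappa(R+\kappa)^{q-1}}\Big\}. \tag{6}$$
The first term of (6), together with (3), gives the bound involving $N$.

For the other bound, let $\bar S=S_i+4R^2I\succeq S_i+S_j$ and $t\ge1$. If $\Delta_{ij}\le t$, then
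$$\mathcal E_j\subset\mu_j+3R\,\mathbb B\subset\mu_i+(t+2)\bar S^{1/2}\mathbb B. \tag{7}$$
The last set has volume $\lesssim t^qV$, while $|\mathcal E_j|\ge R$. By Lemma 1, there are $\lesssim t^qV/R$ such $j$. Summing over integers $t$ gives
$$\sum_{j\in\mathcal V_R}e^{-\Delta_{ij}^2/16}\lesssim V/R.$$
Combine this with (3) and the second term of (6). ∎

### B. Worst-Case Configurations

**Definition 2** *(Hub and Shells):* The *hub* is a deterministic agent at the origin. A *shell* with parameters $(R,g,\delta)$, where $R>0$ and $g\ge2$, consists of agents with
$$\mu=(R+g)u,\qquad \Sigma=(R/\kappa)^2uu^\top,$$
where $u$ ranges over a set of unit vectors at mutual distances at least $\delta$. The *margin* of a pair is the left side of (1) for $a=(\mu_i-\mu_j)/\|\mu_i-\mu_j\|$.

**Lemma 4** *(Shell Estimates):* The margin is

- equal to $g$ between the hub and an agent of the shell;
- at least $(g+2R/7)\delta$ between two agents of the shell;
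- at least $g-g'-2R'$ between an agent of the shell and an agent of a shell $(R',g',\delta')$.

Each agent of the shell hits the hub with probability
$$\int_{\kappa+\kappa(g-2)/R}^{\kappa+\kappa(g+2)/R}\varphi(y)\,dy. \tag{8}$$
In any team containing the hub, $P_{\rm hub}\ge1-e^{-M_{\rm hub}}$.

*Proof:* The first margin and (8) follow directly from the definition. For directions $u,u'$ at distance $d$, we have $|a^\top u|=|a^\top u'|=d/2$. The margin is then $(R+g)d-Rd/\sqrt2$, and $1-1/\sqrt2>2/7$. For different shells, the means are at least $R+g-R'-g'$ apart, and the covariance term in (1) is at most $R+R'$. Finally, collisions with a deterministic agent are independent events. ∎

### C. Risk Guarantees

Let $M_q^*$ and $P_q^*$ be the suprema of $M_i$ and $P_i$ over FCC-feasible teams of $N$ agents in $\mathbb R^q$.

**Theorem 1** *(Worst Individual Risk under FCC):* In 3D, for all $N\ge2$,
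$$M_3^*\asymp\epsilon\min\{N,\kappa^2\sqrt N\},\qquad P_3^*\asymp\min\{1,M_3^*\}.$$
In 2D, for all $N\ge3\kappa^2$,
$$\epsilon\kappa^2\frac{\log N}{\log\kappa}\lesssim M_2^*\lesssim\epsilon\kappa^2(\kappa+\log N).$$
In both dimensions, $P_q^*\to1$ as $N\to\infty$ for every fixed $\epsilon$.

*Proof:* **Upper bounds.** Sum (5) over dyadic $R$. For $q=3$, splitting the sum at $R=\sqrt N$ gives
$$M_i\lesssim\epsilon\kappa^2(\kappa^2+\sqrt N).$$
This is the claim when $N\ge\kappa^4$. Otherwise the union bound gives the claim. For $q=2$, split the sum at $R=N$.

**Lower bound in 3D.** Take the hub and one shell with $R=\frac72\sqrt N$, $g=2$ and $\delta=2/\sqrt N$. A spherical cap of chordal radius $\delta$ has area $\pi\delta^2$. A maximal $\delta$-separated set therefore has at least $4/\delta^2=N$ points, of which we use $N-1$. All margins are at least $2$ by Lemma 4.

Since $\varphi(y+x)\le e^{-\kappa x}\varphi(y)$ for $y\ge\kappa$ and $x\ge0$, formula (8) gives
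$$M_{\rm hub}\ge(N-1)\,\epsilon\,\big(1-e^{-4\kappa^2/R}\big)\gtrsim\epsilon\min\{N,\kappa^2\sqrt N\}. \tag{9}$$

**Lower bound in 2D.** Let $\Gamma=3\kappa^2$ and $n=\lfloor\log N/\log\Gamma\rfloor\ge1$. For $l=1,\dots,n$, take a shell with $R_l=\Gamma^l$, $g_l=R_l/\kappa^2\ge3$, and $\lfloor R_l/2\rfloor$ equally spaced directions.

These directions are $8/R_l$-separated, so the margins within a shell exceed $2$. Between shells $l>l'$, the margin is at least $(3-\frac14-2)R_{l'}>2$. Together with the hub, the shells use at most $\Gamma^n\le N$ agents. Place the remaining agents deterministically and far apart.

By (8), each agent of shell $l$ hits the hub with probability at least
$$(4\kappa/R_l)\,\varphi(\kappa+2/\kappa)\gtrsim\epsilon\kappa^2/R_l.$$
Thus $M_{\rm hub}\gtrsim n\epsilon\kappa^2$.

The statements on $P_q^*$ follow from $P_i\le M_i$ and Lemma 4. ∎

**Remark 2** *(Realization as Optimal Plans):* Singular covariances are not essential. Replace $\Sigma_i$ by $\Sigma_i+\eta^2I$ and $\mu_i$ by $(1+\kappa\eta)\mu_i$. Each margin increases by at least $(2-\sqrt2)\kappa\eta$. Collision events are open, so the lower bounds persist as $\eta\to0$. Now take these distributions as both the initial and the target distributions of noiseless single integrators with a control-effort cost. Zero control is then optimal for the FCC program linearized at the means.

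**Remark 3** *(Bounded Uncertainty):* If $\Sigma_j\preceq\sigma^2I$ for all $j$, only scales $R\le1+\kappa\sigma$ occur. Then (5) gives $M_i\lesssim\epsilon\kappa^3(\kappa+\sigma)$ in 3D and $M_i\lesssim\epsilon\kappa^2(\kappa+\log(2+\sigma))$ in 2D. Unbounded growth in $N$ thus requires uncertainty that is large compared with the agents.

## IV. Individual Risk under Partial-Covariance Constraints

Confidence balls cannot be packed around an agent as tightly as thin ellipsoids. This removes the dependence on $N$.

**Theorem 2** *(Worst Individual Risk under PCC):* There is an absolute constant $C$ such that, for $q\in\{2,3\}$,
$$\frac\epsilon2\ \le\ \sup P_i\ \le\ \frac\epsilon2\Big(1+\frac{C}{\kappa^{q-1}}\Big),$$
where the supremum is over PCC-feasible teams of all sizes. In particular, for all sufficiently small $\epsilon$, every agent of every such team has $P_i\le\epsilon$.

*Proof:* **Upper bound.** The event $\|p_i-\mu_i\|>r_i$ has probability at most $\epsilon/2$. Condition on a value of $p_i$ outside this event, and translate that value to the origin.

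Fix $j\ne i$ and write $r=r_j$. By (2), $g:=\|\mu_j\|-r-2\ge0$. If $r=0$, agent $j$ cannot hit agent $i$. Otherwise put $z=g/r$.

A collision requires the displacement of $p_j$ toward the origin to lie in $(r+g,r+g+4)$. This displacement has standard deviation at most $r/b$. In that range, its density on the interval increases with the standard deviation. Hence
$$\mathbb P(\|p_j\|<2)\le\frac{\varphi(b)}{b}\,e^{-b^2z}\min\Big\{1,\frac{4b^2}{r}\Big\}\le\frac{\varphi(b)}{b}\cdot\frac{(1+4b^2z)e^{-b^2z}}{1+g}. \tag{10}$$

The ball $B_j=\mu_j+(r+1)\mathbb B$ is at distance $1+g$ from the origin. It contains a ball of radius $1+\min\{r,g\}\ge(1+g)/(1+z)$ that lies within $3(1+g)$ of the origin. Thus
$$\int_{B_j}\|y\|^{-q-1}dy\gtrsim\frac{1}{(1+g)(1+z)^q}. \tag{11}$$

Since $b\ge\kappa>2$, the quantity $(1+4b^2z)(1+z)^qe^{-b^2z}$ is bounded by an absolute constant. The balls $B_j$ have disjoint interiors by (2). Therefore (10) and (11) give
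$$\sum_{j\ne i}\mathbb P(\|p_j\|<2)\lesssim\frac{\varphi(b)}b\int_{\|y\|\ge1}\|y\|^{-q-1}dy\lesssim\frac{\varphi(b)}b.$$
Finally, $\epsilon/2=\sqrt{2\pi}\,\varphi(b)$ for $q=2$, and $\epsilon/2\ge2b\varphi(b)$ for $q=3$. Hence $\varphi(b)/b\lesssim\epsilon/\kappa^{q-1}$.

**Lower bound.** Let $p_1\sim\mathcal N(0,(r/b)^2I)$. Place deterministic agents at all points of $2\mathbb Z^q$ with norm in $[r+2,r^2]$. This team is PCC-feasible. Every point of space is within $\sqrt q<2$ of the lattice, so agent $1$ collides whenever $r+4\le\|p_1\|\le r^2-2$. The probability of this event tends to $\epsilon/2$ as $r\to\infty$. ∎

## V. Padded Full-Covariance Constraints

We next ask how much of the PCC radius must be added to FCC to remove the dependence on $N$. Let $\varrho_i=\kappa\sqrt{\lambda_1(\Sigma_i)}$, and let $\omega$ be nondecreasing with $0\le\omega(r)\le r$. A team is *$\omega$-feasible* if it satisfies (1) with the right side replaced by $2+\omega(\varrho_i)+\omega(\varrho_j)$. Define
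$$I_q(\omega)=\sum_{l\ge1}\frac{2^{l(q-2)}}{(1+\omega(2^l))^{q-1}}.$$

**Theorem 3** *(Exact Padding Criterion):* If $I_q(\omega)<\infty$, every $\omega$-feasible team satisfies
$$M_i\lesssim\epsilon\kappa^2\big(\kappa^{q-1}+I_q(\omega)\big)\qquad\text{for all } i.$$
If $I_q(\omega)=\infty$, then for every $\epsilon$ the supremum of $P_i$ over $\omega$-feasible teams is $1$.

*Proof:* **Convergent case.** For dyadic $R\ge2$ and $j\in\mathcal V_R$, we have $\varrho_j^2\ge2R^2-2\ge R^2$. The proof of Lemma 1 then shows that the bodies $\mathcal E_j+\omega(R)\mathbb B$, $j\in\mathcal V_R$, have disjoint interiors.

Each body lies in $\mu_j+3R\mathbb B$. It contains the ball of radius $1+\omega(R)$ about $\mu_j$ and a point at distance $R$ from $\mu_j$, so its volume is $\gtrsim R(1+\omega(R))^{q-1}$. Using these bodies in (7) bounds the risk from scale $R$ by a constant times
$$\frac{\epsilon\kappa^2(R+\kappa)^{q-1}}{R\,(1+\omega(R))^{q-1}}.$$
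Sum over $R\ge2$, and use (5) for $R=1$.

**Divergent case.** Choose a residue class of $l$ modulo $3$ along which the series diverges. Take the hub and, for finitely many $l$ in this class, a shell with
$$R=2^l,\qquad g=2R,\qquad \delta=(1+\omega(R))/R,$$
containing $\gtrsim\delta^{1-q}$ agents. By Lemma 4, the margins are at least

- $2R\ge2+\omega(R)$ with the hub;
- $2+2\omega(R)$ within the shell;
- $2R-4R'\ge2+R+R'$ with a smaller shell, since $2\le R'\le R/8$.

The team is therefore $\omega$-feasible. By (8), each agent hits the hub with probability at least $4\kappa\varphi(4\kappa)/R$. Shell $l$ thus adds to $M_{\rm hub}$ at least the $l$-th term of the series, times a positive constant depending only on $\epsilon$. Hence $M_{\rm hub}$ is unbounded, and Lemma 4 completes the proof. ∎

**Remark 4** *(A Convex Repair):* A padding of order $r^\gamma$ works in 3D exactly when $\gamma>1/2$. One of order $\log^\gamma r$ works in 2D exactly when $\gamma>1$. For $\omega(r)=\alpha r$ with $0<\alpha\le1$, we have $I_3\lesssim1/\alpha$ and $I_2\lesssim\log(2/\alpha)$. This linear choice keeps the subproblems of [1] convex, because $\varrho_i$ is a multiple of the spectral norm of an affine function of the feedback gains.

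## VI. Team-Wide Collision Analysis

We return to the unpadded constraints (1) and bound $\bar M$. In 3D, a single shell can already produce order $N$ expected collisions for fixed $\epsilon$. The difficulty is to show that interactions between different scales add no unbounded factor.

### A. Intermediate Lemmas

Fix $L\ge1$. A *tube* is the closed $1$-neighborhood in $\mathbb R^3$ of a segment of length $L$, called its axis. For two tubes, let $\theta(T,T')$ be the maximum of $1/L$ and the angle in $[0,\pi/2]$ between their axes. We use two elementary facts.

- **(T1)** The part of $T'$ within distance $d\ge1$ of the line through the axis of $T$ has volume $\lesssim d/\theta(T,T')$. In particular, $|T\cap T'|\lesssim1/\theta(T,T')$.
- **(T2)** All tubes $T'$ that meet $T$ and have $\theta(T,T')\le\psi$ lie in one cylinder about the axis of $T$, of radius $\lesssim L\psi$ and length $\lesssim L$.

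**Lemma 5** *(Hairbrush Estimate):* Consider $n$ tubes, and suppose that every convex set $W$ contains at most $\Lambda|W|/L^3$ of them. Then for every $s>11/6$,
$$\int\Big(\sum_T\mathbf 1_T\Big)^s\le C_s\,n\,\Lambda^{s-1},$$
where $C_s$ depends only on $s$.

*Proof:* **Reduction.** Partition space into cubes of side $L$. Each tube meets $O(1)$ cubes, so it suffices to treat the tubes meeting one cube. Let $\nu$ give each of them mass $1/\Lambda$. By hypothesis, the total mass $\nu_0$ satisfies $\nu_0\lesssim1$.

Put $h=\int\mathbf 1_T\,d\nu\le\nu_0$. For $0<\tau<\nu_0$, let
$$E=\{h>\tau\},\qquad k=\frac{\tau|E|}{2\nu_0}.$$
We will prove that
$$k\lesssim\tau^{-5/6}. \tag{12}$$
This gives $|E|\lesssim\nu_0\tau^{-11/6}$. Integration in $\tau$ then gives $\int h^s\le C_s\nu_0$, which is the claim. We may assume $k\ge2$. Markov's inequality also gives $k\lesssim L$.

**Choice of a stem.** Call $T$ *heavy* if $|T\cap E|\ge k/2$. The other tubes contribute at most $\nu_0k/2=\tau|E|/4$ to $\int_Eh$. Hence there is a set $E'\subset E$ with $|E'|\ge|E|/2$ on which the heavy tubes contribute at least $\tau/2$ to $h$.

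Since $\int_{E'}h\ge\nu_0k$, some tube $T_0$ has $|T_0\cap E'|\ge k$. Therefore
$$\int_{\rm heavy}|T\cap T_0|\,d\nu(T)\ge k\tau/2. \tag{13}$$

By (T2), the tubes meeting $T_0$ with $\theta(T,T_0)\le\psi$ have mass $\lesssim\psi^2$. Using (T1) and summing over $\psi=\alpha,\alpha/2,\dots$, those with $\theta(T,T_0)\le\alpha$ contribute $\lesssim\alpha$ to (13). Take $\alpha=c_1k\tau$, with $c_1$ small enough that this contribution is at most $k\tau/4$.

Let $H$ be the set of heavy tubes that meet $T_0$ and have $\theta(T,T_0)>\alpha$. Then (13) and (T1) give
$$\nu(H)\gtrsim(k\tau)^2. \tag{14}$$
In particular, $H$ is nonempty and $\alpha<\pi/2$.

**Overlap away from the stem.** Let $\ell$ be the line through the axis of $T_0$. Put $d=c_2k\alpha$, so that $d\asymp k^2\tau$ and $d\lesssim L$. If $d\le6$, then $k\lesssim\tau^{-1/2}$ and (12) holds. Assume $d>6$. For small enough $c_2$, (T1) shows that each $T\in H$ has a subset $Y_T\subset T\cap E$ of volume $k/4$ at distance greater than $d$ from $\ell$.

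Fix $T\in H$, and let $\Pi$ be a plane that contains $\ell$ and is parallel to the axis of $T$. Since $T$ meets $T_0$, it lies within distance $3$ of $\Pi$.

Suppose $T'\in H$ and $Y_T\cap Y_{T'}\ne\emptyset$. Then $T'$ contains a point of $Y_T$ and a point of $T_0$. Its axis therefore has two points that are within $4$ of $\Pi$ and at least $d-3\ge d/2$ apart. It follows that all of $T'$ lies within $O(L/d)$ of $\Pi$.

By (T2), those $T'$ that also have $\theta(T,T')\le\psi$ lie in a convex set of volume $\lesssim L^3\psi/d$. Their mass is thus $\lesssim\psi/d$. Moreover, $|Y_T\cap Y_{T'}|\lesssim\min\{k,1/\theta(T,T')\}$. Summing over $\psi=1/k,2/k,4/k,\dots$, up to $\pi$, gives
$$\int_H|Y_T\cap Y_{T'}|\,d\nu(T')\lesssim\frac{\log k}{d}.$$

**Conclusion.** Apply the Cauchy–Schwarz inequality to $\int_H\mathbf 1_{Y_T}\,d\nu$, which is supported in $E$:
$$\big(k\nu(H)\big)^2\lesssim|E|\,\nu(H)\,\frac{\log k}{d}.$$
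With (14) and $d\asymp k^2\tau$, this yields $|E|\gtrsim k^6\tau^3/\log k$. On the other hand, $|E|=2\nu_0k/\tau\lesssim k/\tau$. Hence
$$k^{24/5}\lesssim k^5/\log k\lesssim\tau^{-4},$$
which is (12). ∎

An exponent below $2$ in Lemma 5 makes different scales almost orthogonal, as the next proof shows.

**Lemma 6** *(Overlap of Dilated Ellipsoids):* Let $\mathcal E_i=\mu_i+S_i^{1/2}\mathbb B\subset\mathbb R^3$, $i=1,\dots,N$, have disjoint interiors, with $S_i\succeq I$. For $t\ge1$, let $\mathcal E_i^t=\mu_i+tS_i^{1/2}\mathbb B$ and $f_i=\mathbf 1_{\mathcal E_i^t}/|\mathcal E_i|$. Then
$$\Big\|\sum_if_i\Big\|_{L^2}\lesssim t^3\sqrt N.$$

*Proof:* For dyadic $w\le R$, consider the class of ellipsoids with largest semi-axis in $[R,2R)$ and middle semi-axis in $[w,2w)$. Each has volume at least $Rw$. Let $n$ be their number, and let $F_{R,w}$ be the sum of their functions $f_i$.

**A tube estimate.** Each $\mathcal E_i^t$ in the class lies in the $2tw$-neighborhood of a segment of length $4tR$. Shrinking space by the factor $2tw$ turns these neighborhoods into tubes with $L=2R/w$. Since the $\mathcal E_i$ have disjoint interiors, comparing volumes verifies the hypothesis of Lemma 5 with $\Lambda=(4tR)^3/(Rw)$. Scaling back gives, for $s>11/6$,
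$$\|F_{R,w}\|_{L^s}\le C_s'\,t^3n^{1/s}(R/w^2)^{1-2/s}. \tag{15}$$

**An $L^2$ estimate.** For $i,j$ in the class, let $\psi\in[0,\pi/2]$ be the angle between their major axes, and put $u_{ij}=R\psi+w\le3R$. The three eigenvalues of $S_i+S_j$ are at least
$$R^2,\qquad \max\{w^2,R^2(1-\cos\psi)\},\qquad 1.$$
Thus $\det(S_i+S_j)^{1/2}\gtrsim Ru_{ij}$. The function $f_i$ is at most $O(t^3)$ times the density of $\mathcal N(\mu_i,t^2S_i)$, so
$$\int f_if_j\lesssim t^3\det(S_i+S_j)^{-1/2}\lesssim\frac{t^3}{Ru_{ij}}.$$

Fix $i$. The ellipsoids $\mathcal E_j$ with $\mathcal E_i^t\cap\mathcal E_j^t\ne\emptyset$ and $u_{ij}\le u$ lie in a cylinder of radius $O(tu)$ and length $O(tR)$. There are therefore $\lesssim t^3u^2/w$ of them. Summing over dyadic $u\le4R$ gives $\sum_j\int f_if_j\lesssim t^6/w$. Hence
$$\|F_{R,w}\|_{L^2}\lesssim t^3n^{1/2}w^{-1/2}. \tag{16}$$

**Summation over shapes and scales.** Take the conjugate exponents $s=48/25$ and $s'=48/23$. Hölder's inequality gives $\|F\|_{L^s}\le\|F\|_{L^2}^{1/2}\|F\|_{L^{24/13}}^{1/2}$, and $24/13>11/6$. From (15) and (16) we obtain
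$$\|F_{R,w}\|_{L^s}\lesssim t^3n^{1/s}R^{-1/24}w^{-1/6},\qquad \|F_{R,w}\|_{L^{s'}}\lesssim t^3n^{1/s'}R^{1/24}w^{-1/12}.$$

Let $F_R=\sum_wF_{R,w}$, and let $N_R$ be the number of ellipsoids at scale $R$. Both bounds are summable over dyadic $w$. For $R'\le R$, it follows that
$$\int F_RF_{R'}\le\|F_R\|_{L^s}\|F_{R'}\|_{L^{s'}}\lesssim t^6\Big(\frac{R'}{R}\Big)^{1/24}(N_R+N_{R'}).$$
The sum over all dyadic $R'\le R$ is $\lesssim t^6\sum_RN_R=t^6N$. ∎

### B. Team-Wide Guarantees

**Theorem 4** *(Average Risk under FCC):* Every FCC-feasible team in $\mathbb R^2$ or $\mathbb R^3$, of any size and with any covariances, satisfies
$$\bar M\lesssim\epsilon\kappa^4\asymp\epsilon\log^2(1/\epsilon).$$

*Proof:* A planar team remains FCC-feasible when embedded in $\mathbb R^3$, with the same collision probabilities. So let $q=3$.

Let $G_i$ be the density of $\mathcal N(\mu_i,8S_i)$. Then
$$\int G_iG_j\asymp e^{-\Delta_{ij}^2/16}\det(S_i+S_j)^{-1/2}.$$
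Since $S_i+S_j\preceq\kappa^2(I+\Sigma_i+\Sigma_j)$, Lemma 2 gives $\pi_{ij}\lesssim\epsilon\kappa^4\int G_iG_j$. Therefore
$$N\bar M\lesssim\epsilon\kappa^4\Big\|\sum_iG_i\Big\|_{L^2}^2.$$
Pointwise, we have
$$G_i\lesssim\sum_{t=1}^\infty e^{-(t-1)^2/16}\,\frac{\mathbf 1_{\mathcal E_i^t}}{|\mathcal E_i|}.$$
Lemmas 1 and 6 and the triangle inequality now give $\|\sum_iG_i\|_{L^2}\lesssim\sqrt N$. ∎

**Remark 5** *(Sharpness):* Far-apart copies of a hub with a one-agent shell, with $R=1$ and $g=2$, have $\bar M\gtrsim\epsilon$. Theorem 4 is thus optimal up to its logarithmic factor in $\epsilon$.

**Proposition 1** *(Failure above Dimension Three):* For every $q\ge4$ and every $\epsilon$, there is $c>0$ such that, for all large $N$, some FCC-feasible team in $\mathbb R^q$ has
$$\bar M\ge cN^{(q-3)/(q-1)}.$$

*Proof:* Take one shell with $g=2$ and $\delta=7/R$, which is feasible by Lemma 4. It can hold $N$ agents when $R=C_qN^{1/(q-1)}$, for a suitable constant $C_q\ge3$. Each agent lands in the open unit ball with probability at least $2\kappa\varphi(2\kappa)/R$, and any two that do so collide. Hence $\bar M\ge(N-1)\big(2\kappa\varphi(2\kappa)/R\big)^2$. ∎

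## VII. Numerical Example

Take $q=3$, $N=1024$ and $\epsilon=0.003$, so that $\kappa^2>7.5$. The shell in (9) has $R=112$, and each of its agents has a radial standard deviation of about twenty safety distances. Then
$$M_{\rm hub}\ge1023\cdot0.003\cdot\big(1-e^{-30/112}\big)>0.72,\qquad P_{\rm hub}\ge1-e^{-0.72}>0.51.$$
Every pair is certified by FCC to be safe with probability $99.7\%$, yet the hub is more likely than not to be hit. This is a constructed worst case and is not one of the instances simulated in [1].

## VIII. Conclusion

For independent Gaussian agents of equal size with all pairs constrained, the FCC and PCC constraints imply much stronger guarantees than the pairwise chance constraints they approximate. PCC bounds each agent's risk independently of the team size. FCC does so for the team average in two and three dimensions. For fixed $\epsilon$, its worst agent can expect order $\log N$ collisions in 2D and order $\sqrt N$ in 3D, and a convex padding removes this growth.

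Two quantitative questions remain open: the exact dependence on $\epsilon$ in the planar part of Theorem 1, and the best logarithmic factor in Theorem 4.
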